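\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title[Counting Along Chains]{Affirmative Action with Nested and Crossing Reservations: Counting Along Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How should an applicant who qualifies for several reservations be counted? Counting her toward all of them serves merit best, but can destroy stability when reservations cross. We find the best way to meet these \emph{one-to-all} guarantees with a substitutable choice rule, for any pattern of overlap in which mutually non-nested quotas fit within capacity. The answer is to count each applicant toward one \emph{chain} of nested reservations. The resulting rule weakly merit-dominates every substitutable rule that meets the guarantees, on every pool in which each quota can be filled by applicants who have no crossing claim. In a rich population it is also the unique lexicographic optimum over all pools: any gain over it turns into a strict loss once some low-ranked applicants are added. The rule contains the hierarchical rule of Ayg\"un and Turhan and the one-to-one rule of S\"onmez and Yenmez as special cases, and it makes deferred acceptance stable and strategy-proof. We also show that, on pools where all applicant profiles are abundant, the compositions chosen by any acceptant, substitutable, rank-based rule are the bases of a polymatroid. This identifies the merit frontier of such rules under any policy on compositions.
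\end{abstract}

\maketitle

\section{Introduction}

Public positions in India are divided among \textbf{vertical} categories. Inside each of them, \textbf{horizontal} reservations guarantee a minimum number of positions to groups such as women and persons with disabilities. These groups overlap in two ways. Some are \textbf{nested}: a quota for blind applicants sits inside the disability quota, and in Tamil Nadu a quota for poor widows sits inside the quota for women. Others \textbf{cross}, as women and persons with disabilities do. The law does not say how to count a member of several groups.

The literature offers two conventions. \citet{SY22} count each applicant toward at most one reservation (\textbf{one-to-one}). This handles any overlap, but it turns a sub-quota into an additional quota. \citet{AT26} count her toward every reservation for which she qualifies (\textbf{one-to-all}). They show that this is better for merit, and that it supports a stable and strategy-proof mechanism when all overlaps are nested. They also show that, once two reservations cross, maximizing merit under one-to-all counting can violate the substitutes property and leave a market with no stable matching.

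An authority that reserves positions for women, for persons with disabilities, and for the blind faces both kinds of overlap. It needs to know how much of the merit advantage of one-to-all counting a centralized market can keep. We answer this question without assuming a counting convention. Call a choice rule \textbf{admissible} if it meets the one-to-all guarantees and satisfies the substitutes property. It may otherwise be arbitrary: it may use bonus points or precedence orders, treat applicants by name, or leave positions empty.

We introduce the \textbf{chain choice rule}. It counts an applicant toward several reservations only when these are nested in one another. It honors as many reserved positions as this way of counting permits, and subject to that it follows merit. We assume that the quotas of mutually non-nested groups never sum to more than capacity. The chain choice rule is then admissible (Proposition~\ref{prop:properties}).

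Our main result, Theorem~\ref{thm:main}, says in what sense it is the best admissible rule. Call a pool of applicants \emph{thick} if each quota can be filled by applicants who have no claim that crosses it. On every thick pool, the $k$-th best applicant admitted by the chain choice rule is at least as good as the $k$-th best admitted by any admissible rule, for every $k$. On the remaining pools a rule with this property need not exist (Example~\ref{ex:thin}). There we assume that the population of potential applicants is \emph{rich}: each group has arbitrarily low-ranked members who belong only to it and to the groups containing it. If an admissible rule then improves on the chain choice rule at any rank of any pool, it is strictly merit-dominated on a thicker pool obtained by adding low-ranked applicants. This property singles out the chain choice rule on all pools.

The theorem locates the trade-off between the two conventions. On thick pools, the merit gain from one-to-all counting survives in full for nested reservations and disappears for crossing ones. If no reservations are nested, every admissible rule that fills its positions complies with one-to-one counting on thick pools, whether or not its designer intended this (Corollary~\ref{cor:onetoone}).

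Deferred acceptance with chain choice rules is stable and strategy-proof and eliminates justified envy, in the model with vertical categories and preferences over them (Theorem~\ref{thm:da}). One might hope that substitutability could be dropped when all institutions rank applicants by the same examination. Theorem~\ref{thm:necessity} shows that it cannot, for rules that are unaffected by rejected applicants and under a mild condition on the population.

One might also hope to do better by requiring the guarantees only when applicants of every profile are abundant. Theorem~\ref{thm:poly} settles this case for rules that fill their positions, use only merit ranks and profiles, and follow merit within a profile. If such a rule is substitutable, the compositions it chooses from these pools are exactly the bases of a polymatroid. In particular, a rule that ever saves $k$ positions by counting disabled women twice must admit at least $k$ disabled women from every such pool, however low they rank (Corollary~\ref{cor:hidden}).

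Section 2 presents the model and the main theorem. Section 3 treats the centralized market. Section 4 compares chain counting with the two existing conventions. Section 5 contains the polymatroid theorem. Section 6 discusses earlier work, and Section 7 concludes. The proofs are in the appendices.

\section{A Single Vertical Category}

A vertical category has $q\geq1$ positions. Its rule is announced before anyone applies, so we work with a set $I$ of \emph{potential} applicants, which may be infinite. They are ranked by a strict merit order $\succ$. A \textbf{pool} is a finite subset of $I$. We write $B+i$ and $B-i$ for $B\cup\{i\}$ and $B\setminus\{i\}$.

\subsection{Horizontal Reservations}

The finite set $H$ of horizontal types carries a partial order $\le$. The relation $h\le g$ means that $h$ is nested in $g$. Each applicant $i$ has a set of types $\rho(i)\subseteq H$ that is upward closed: if $h\in\rho(i)$ and $h\le g$, then $g\in\rho(i)$. A \textbf{chain} is a possibly empty set of pairwise comparable types. An \textbf{antichain} is a set of pairwise incomparable types. Reservations are hierarchical when every $\rho(i)$ is a chain, which we do not assume.

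For a set $B$ of applicants, $B_h$ is the set of its members who have type $h$. For $X\subseteq H$, let $B_X=\bigcup_{h\in X}B_h$. Type $h$ has a quota $\kappa_h\in\mathbb Z_+$, and $\kappa(X)=\sum_{h\in X}\kappa_h$. The following assumption is maintained in Sections 2--4.

\begin{assumption}\label{ass:feasible}
$\kappa(X)\le q$ for every antichain $X$.
\end{assumption}

A \textbf{pure $h$-applicant} is one whose set of types is $\{g:g\ge h\}$. The population is \textbf{rich} if, for every pool $A$ and every type $h$, some pure $h$-applicant ranks below all members of $A$. Richness rules out a type that is exhausted by its subtypes. We invoke it only where we say so.

In a rich population, Assumption~\ref{ass:feasible} is necessary for the guarantees to be satisfiable on every pool. To see this, take a pool with $\kappa_h$ pure $h$-applicants for each $h\in X$. All of them must be admitted.

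\subsection{Choice Rules and Their Properties}

A \textbf{choice rule} $C$ selects from each pool $A$ a set $C(A)\subseteq A$ with $|C(A)|\le q$. It is \emph{acceptant} if $|C(A)|=\min\{q,|A|\}$ for all $A$. It is \emph{substitutable} if
\[
A'\subseteq A\quad\Longrightarrow\quad C(A)\cap A'\subseteq C(A').
\]
It satisfies \emph{irrelevance of rejected contracts} (IRC) if $C(A)\subseteq A'\subseteq A$ implies $C(A')=C(A)$. An acceptant and substitutable rule satisfies IRC. A rule is \emph{fair} if $i\in C(A)$, $j\in A\setminus C(A)$ and $\rho(j)\supseteq\rho(i)$ imply $i\succ j$.

\begin{definition}
A choice rule $C$ is \textbf{admissible} if it is substitutable and meets the one-to-all guarantees:
\[
|C(A)\cap A_h|\ \ge\ \min\{\kappa_h,|A_h|\}\qquad\text{for every pool $A$ and every }h\in H.
\]
\end{definition}

\subsection{Comparison Based on Merit}

We use the order of \citet{Gale68}. A set $B$ \emph{weakly merit-dominates} $B'$, written $B\succeq_M B'$, if $|B|\ge|B'|$ and, for each $k\le|B'|$, the $k$-th best member of $B$ ranks at least as high as the $k$-th best member of $B'$. This is a partial order. If also $B\ne B'$, then $B$ \emph{merit-dominates} $B'$, written $B\succ_M B'$. A rule merit-dominates a different rule if its choice weakly merit-dominates the other's on every pool.

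A pool is \textbf{thick} if, for every $h$, at least $\kappa_h$ of its members have type $h$ and no type incomparable with $h$. With reservations for women and for disability, this asks for enough women without a disability and enough men with one. The pool may contain any number of women with a disability.

The \textbf{shortage} of a pool $A$ is
\[
\operatorname{sh}(A)=\sum_{h\in H}\max\bigl\{0,\ \kappa_h-\#\{\text{pure $h$-applicants in }A\}\bigr\}.
\]
A pool with no shortage is thick. The next criterion lets pools with a smaller shortage take precedence.

\begin{definition}
An admissible rule $C^\circ$ is \textbf{lexicographically merit-optimal} if, for every admissible $C$ and every pool $A$, either $C^\circ(A)\succeq_M C(A)$, or $C^\circ(A')\succ_M C(A')$ for some pool $A'$ with $\operatorname{sh}(A')<\operatorname{sh}(A)$.
\end{definition}

Since $\succeq_M$ is only a partial order, it is not evident that such a rule exists.

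\subsection{Chain Choice Rule}

A \textbf{chain count} of a finite set $B$ assigns to each $i\in B$ a chain $\sigma(i)\subseteq\rho(i)$, in such a way that each type $h$ lies in at most $\kappa_h$ of these chains. The number of reserved positions that $B$ can honor is
\[
n(B)=\max_\sigma\ \sum_{i\in B}|\sigma(i)|.
\]
For instance, a blind widow may be counted as blind and disabled, or as a widow and a woman. She may not be counted as both disabled and a woman. The function $n$ is nondecreasing and is at most $\kappa(H)$. For a pool $A$, let
\[
\M(A)=\bigl\{B\subseteq A:\ |B|=\min\{q,|A|\}\text{ and }n(B)=n(A)\bigr\}.
\]

\begin{proposition}\label{prop:defined}
For every pool $A$, the family $\M(A)$ is nonempty, and one of its members merit-dominates all the others.
\end{proposition}

The \textbf{chain choice rule} $C^*$ selects this member. It can be computed in polynomial time by solving one minimum-cost flow problem (Appendix B).

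\begin{proposition}\label{prop:properties}
$C^*$ is admissible, acceptant and fair.
\end{proposition}

We can now state the main result. The rule $C$ in it need not be acceptant or fair.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:feasible} holds. Let $C$ be an admissible rule and $A$ a pool.
\begin{enumerate}
\item[(i)] If $A$ is thick, then $n(A)=\kappa(H)$ and $C(A)$ is contained in a member of $\M(A)$. Hence $C^*(A)\succeq_M C(A)$.
\item[(ii)] Suppose the population is rich and $C^*(A)\not\succeq_M C(A)$. Then one can add to $A$ at most $\operatorname{sh}(A)$ pure applicants, all ranked below every member of $A$, to obtain a pool $A'$ with
\[
\operatorname{sh}(A')<\operatorname{sh}(A)\qquad\text{and}\qquad C^*(A')\succ_M C(A').
\]
\item[(iii)] If the population is rich, $C^*$ is the unique lexicographically merit-optimal rule, and no admissible rule merit-dominates it.
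\end{enumerate}
\end{theorem}

Chains arise from the following observation. Fix an antichain $X$ and a thick pool. If the applicants with two or more types in $X$ withdrew, the guarantees for $X$ would take up $\kappa(X)$ separate positions. A substitutable rule cannot respond to withdrawals by revoking an admission. So it can never give more than $q-\kappa(X)$ positions to applicants with no type in $X$. By a duality of Dilworth's kind, these antichain restrictions together say exactly that all quotas are met by counting along chains. Part (ii) needs a finer form of this duality (Lemma~\ref{lem:level}), because most of the restrictions may be unavailable in a thin pool.

The lexicographic criterion cannot be replaced by domination on every pool.

\begin{example}\label{ex:thin}
Let $q=2$, with one position reserved for women and one for persons with disabilities. The merit order is $d\succ a\succ b\succ c$. Applicant $d$ has neither type, $a$ has both, $b$ is a woman without a disability, and $c$ is a man with one. The chain choice rule selects $\{a,b\}$ from both $\{d,a,b\}$ and $\{d,a,b,c\}$.

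Another admissible rule takes the best woman, then the best remaining person with a disability, and then fills any vacancy by merit. It selects $\{d,a\}$ from $\{d,a,b\}$, which is better. It pays for this when $c$ is added, by selecting $\{a,c\}$. A rule that was best on both pools would admit $b$ from the larger one and reject her from the smaller one, so it would not be substitutable.
\end{example}

\section{Centralized Matching Market}

\subsection{Contracts and Preferences}

We use the market of \citet{AT26}. There are finitely many applicants and institutions. Each institution $s$ has a merit order and several vertical categories $v$. Each pair $(s,v)$ has a capacity and quotas that satisfy Assumption~\ref{ass:feasible}. A contract $(i,s,v)$ is available when $i$ is eligible for $v$. Each applicant strictly ranks her contracts and the outside option.

The \textbf{aggregate chain choice rule} of $s$ goes through the categories in a fixed order. Category $v$ applies its chain choice rule to the applicants who offer a contract with $(s,v)$ and have not been chosen by an earlier category.

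A matching $Y$ is a set of contracts with at most one for each applicant. It is \textbf{stable} if three conditions hold. No applicant prefers the outside option. Each institution chooses all of its contracts in $Y$ from $Y$. Finally, there is no nonempty set $Z$ of other contracts, each preferred by its applicant to her assignment and chosen by its institution from $Y\cup Z$.

A matching \textbf{eliminates justified envy} if, whenever $j$ prefers the pair $(s,v)$ assigned to $i$ to her own assignment, either $i$ ranks above $j$ at $s$ or $\rho(j)\not\supseteq\rho(i)$. It \textbf{meets the guarantees} if, whenever an applicant of type $h$ prefers $(s,v)$ to her assignment, the number of applicants of type $h$ at $(s,v)$ is at least the quota.

\subsection{Centralized Mechanism}

Let $\Phi^*$ be applicant-proposing deferred acceptance in which each pair $(s,v)$ acts as a separate school and uses its chain choice rule.

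\begin{theorem}\label{thm:da}
$\Phi^*$ is strategy-proof for applicants. Its outcome is stable with respect to the aggregate chain choice rules, eliminates justified envy, and meets the guarantees.
\end{theorem}

The next result explains why we compare $C^*$ only with substitutable rules, even when there is a single national merit list.

\begin{theorem}\label{thm:necessity}
Suppose there is a type $h$ such that, for every pool, some applicant with type $h$ ranks below the whole pool and some applicant without type $h$ ranks above it. Let $C$ satisfy IRC but not be substitutable. Then there is a market with one vertical category and no stable matching, in which one institution uses $C$ and three others have one position each. All four have the same merit order. Of the three, two choose by merit alone, and one uses the chain choice rule with its position reserved for $h$.
\end{theorem}

\section{Chain Counting versus One-to-all and One-to-one Counting}

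Call $B\subseteq A$ \emph{one-to-one feasible} if $|B|=\min\{q,|A|\}$ and $B$ contains pairwise disjoint sets, one for each $h$, of $\min\{\kappa_h,|A_h|\}$ applicants of type $h$.

\begin{proposition}\label{prop:compare}
\leavevmode
\begin{enumerate}
\item[(i)] Under the hierarchical structure and quota assumption of \citet{AT26}, $C^*$ is their hierarchical choice rule.
\item[(ii)] If no two types are comparable, $C^*$ is the meritorious horizontal choice rule of \citet{SY22}.
\item[(iii)] $C^*(A)$ weakly merit-dominates every one-to-one feasible subset of $A$.
\item[(iv)] Suppose that the types above any given type form a chain. Define the net quota $\delta_h$ as $\kappa_h$ minus the sum of the quotas of the maximal proper subtypes of $h$, and suppose all net quotas are nonnegative. Then on thick pools $C^*$ agrees with the meritorious horizontal choice rule run with the net quotas.
\end{enumerate}
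\end{proposition}

Part (iv) covers several hierarchies that cross one another, which is the pattern described in the introduction. Suppose $30$ of $100$ positions are reserved for women, including $3$ for widows. Suppose $4$ are reserved for persons with disabilities, including one each for blind and deaf applicants. One-to-all counting can be satisfied with $30$ distinct beneficiaries, and one-to-one counting requires $39$. Every admissible rule admits at least $34$ from a thick pool. The chain choice rule admits exactly $34$ from a thick pool whose $66$ best members have no type.

\begin{corollary}\label{cor:onetoone}
Suppose no two types are comparable. Then every acceptant admissible rule selects a one-to-one feasible set from every thick pool. If the population is rich, the meritorious horizontal choice rule is the unique lexicographically merit-optimal rule.
\end{corollary}

Thus one-to-one counting of non-nested reservations need not be postulated. It follows from the weaker one-to-all guarantees, substitutability, and concern for merit.

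\section{Extension: Requirements That Apply Only to Full Pools}

Theorem~\ref{thm:main} uses the guarantees on pools from which applicants with crossing claims are absent. An authority might regard such pools as irrelevant. We now impose requirements only on pools in which every profile is abundant. In exchange, we allow any requirement on the composition of the admitted set. Neither Assumption~\ref{ass:feasible} nor richness is used.

Let $T$ be the set of \textbf{profiles} $\rho(i)$ that occur. Listing the profiles of a pool in decreasing order of merit gives a word over $T$. We assume that every finite word arises in this way. A rule is \textbf{rank-based} if the places it selects in this list depend only on the word, and it never rejects an applicant while admitting a lower-ranked one with the same profile. It is \textbf{regular} if it is rank-based, acceptant and substitutable.

A pool is \textbf{full} if it has at least $q$ members of each profile. The \emph{composition} of a set is the vector $x\in\mathbb Z_+^T$ that counts its members by profile, and $x(S)=\sum_{\tau\in S}x_\tau$. The \textbf{range} of a rule is the set of compositions of the sets it selects from full pools.

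A \textbf{base set} is the set of integer bases of a polymatroid of rank $q$. That is, it has the form
\[
\B=\bigl\{x\in\mathbb Z_+^T:\ x(T)=q,\ \ x(S)\le f(S)\text{ for all }S\subseteq T\bigr\},
\]
where $f$ is integer-valued, nondecreasing and submodular, with $f(\emptyset)=0$ and $f(T)=q$. The \textbf{greedy rule} $G^{\B}$ goes through the pool in merit order. It accepts an applicant if the resulting composition is still coordinatewise at most some member of $\B$. It then fills any remaining positions by merit.

\begin{theorem}\label{thm:poly}
\leavevmode
\begin{enumerate}
\item[(i)] The range of every regular rule is a base set.
\item[(ii)] For every base set $\B$, the rule $G^{\B}$ is regular and has range $\B$. Its choice from a full pool weakly merit-dominates every subset whose composition lies in $\B$.
\item[(iii)] Let $\mathcal P$ be any set of compositions. Compare the regular rules with range contained in $\mathcal P$ by merit on full pools. Such a rule is undominated if and only if it agrees on full pools with $G^{\B}$ for some base set $\B$ that is inclusion-maximal among the base sets contained in $\mathcal P$.
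\end{enumerate}
\end{theorem}

Part (ii) is standard matroid theory. The new content is part (i), which finds a polymatroid behind rules that need not optimize anything. It has the following consequence for double counting.

\begin{corollary}\label{cor:hidden}
Let a regular rule admit at least $\kappa_h$ applicants of type $h$ and at least $\kappa_g$ of type $g$ from every full pool. Suppose that from some full pool it admits at most $\kappa_h+\kappa_g-k$ applicants who have at least one of the two types. Then from every full pool it admits at least $k$ applicants who have both.
\end{corollary}

A regular rule can therefore save positions by double counting only if it contains a quota for the intersection, which it must honor even when that group ranks last.

\section{Relation to the Literature}

The closest papers are \citet{AT26} and \citet{SY22}. Each fixes a counting convention and finds the merit-optimal rule under it; see also \citet{AT26b} for the one-to-one case and \citet{GKNR} for an earlier rule with laminar quotas. We optimize over all admissible rules and obtain the convention as a conclusion. \citet{DIY26} extend one-to-one counting in another direction, to reserves with different priority orders.

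\citet{SY20} characterize a family of choice rules under one-to-all counting with two types and point out that complementarities arise. The four-applicant pool in Example~\ref{ex:thin} is the usual illustration of this; see \citet[Proposition 5]{AT26} and \citet[Example 1]{EMY26}. Our Lemma~\ref{lem:bound} is a quantitative form of that argument. \citet{Celebi24} shows that non-intersectional views of diversity lead to violations of substitutability. These results identify the obstacle, and Theorem~\ref{thm:main} determines the best rule that avoids it.

\citet{KTY18}, \citet{HKYY} and \citet{EMY26} give discrete concavity or exchange conditions on an objective under which the induced choice rule is substitutable. Propositions~\ref{prop:defined} and~\ref{prop:properties} and Theorem~\ref{thm:da} apply this method to the function $n$. \citet{BAS24} characterize the rules that choose greedily from a family of feasible sets. \citet{EY15} and \citet{Imamura25} axiomatize reserves and quotas, the latter in terms of the trade-off between merit and diversity. Theorem~\ref{thm:poly}(i) differs in that it assumes no objective and no greedy form.

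The necessity of substitutability for stability goes back to \citet{HM05} and \citet{HK08}, who are free to choose the preferences of other institutions. Theorem~\ref{thm:necessity} adapts their argument to a common merit list.

The duality between chains and antichains is due to \citet{Dilworth50} and was refined by \citet{GK76}. The network in Appendix B, and the idea of reading antichains off the level sets of its potentials, follow \citet{Frank80}. Lemma~\ref{lem:exchange} is a standard exchange property of network flows \citep{Murota03}, and Lemma~\ref{lem:few} is in the spirit of \citet{GM60}. We prove the versions we need.

\section{Conclusion}

Among substitutable rules that meet overlapping minimum guarantees, counting along chains is best for merit on thick pools, and in a rich population it is the unique lexicographic optimum. The hierarchical rule and the one-to-one rule are its two extreme cases. For crossing hierarchies and thick pools, the prescription is short: subtract each sub-quota from the quota that contains it, and then count one-to-one.

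Our merit comparisons hold the pool of applicants fixed. A change of rule in a market also changes who applies where, and we do not rank the resulting matchings.

\section*{APPENDIX A}

We use three lemmas about $n$, which are proved in Appendix B. Since $n$ depends only on types, it is also defined for sets that contain hypothetical applicants with arbitrary upward closed sets of types. The lemmas hold for such sets too.

\begin{lemma}\label{lem:exchange}
If $|B|=|B'|$ and $i\in B\setminus B'$, then there is $j\in B'\setminus B$ with
\[
n(B-i+j)+n(B'+i-j)\ \ge\ n(B)+n(B').
\]
\end{lemma}

\begin{lemma}\label{lem:few}
Every finite set $A$ has a subset $B$ with $|B|\le q$ and $n(B)=n(A)$.
\end{lemma}

\begin{lemma}\label{lem:level}
Let $R$ be a finite set of applicants. For $h\in H$, put $m(h)=n(R+z_h)-n(R)$, where $z_h\notin R$ is a pure $h$-applicant.
\begin{enumerate}
\item[(a)] For $j\notin R$, we have $n(R+j)-n(R)=\max\bigl(\{0\}\cup\{m(h):h\in\rho(j)\}\bigr)$.
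\item[(b)] If $\mu\ge1$ is a value of $m$, then there is an antichain $X$ such that $m(h)=\mu$ for all $h\in X$ and $|R_X|<\kappa(X)$.
\item[(c)] $n(R)=\kappa(H)$ if and only if $|R_X|\ge\kappa(X)$ for every antichain $X$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:defined}]
Lemma~\ref{lem:few} and the monotonicity of $n$ show that $\M(A)\ne\emptyset$. Order its members lexicographically, comparing best applicants first, and let $B$ be the best member.

Take $B'\in\M(A)$ with $B'\neq B$, and take $i\in B\setminus B'$. Let $j$ be given by Lemma~\ref{lem:exchange}. No subset of $A$ has value above $n(A)$, so both $B-i+j$ and $B'+i-j$ lie in $\M(A)$. The choice of $B$ gives $i\succ j$. Thus $B'+i-j$ merit-dominates $B'$ and has one more member in common with $B$. Repeating this step leads to $B$, so $B\succ_M B'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:properties}]
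The rule is acceptant by definition. Fix $A$ and let $B=C^*(A)$.

\emph{Guarantees.} Suppose $|B_h|<\min\{\kappa_h,|A_h|\}$, and take $j\in A_h\setminus B$. An optimal chain count of $B$ extends to $B+j$ by setting $\sigma(j)=\{h\}$. Then $n(A)>n(B)$, a contradiction.

\emph{Fairness.} Let $i\in B$ and $j\in A\setminus B$ with $\rho(j)\supseteq\rho(i)$. Applicant $j$ can take over the chain of $i$, so $B-i+j\in\M(A)$. Hence $i\succ j$.

\emph{Substitutability.} Let $A'\subseteq A$ and $B'=C^*(A')$, and suppose $i\in (B\cap A')\setminus B'$. Then $|B|=|B'|=q$. Take $j$ from Lemma~\ref{lem:exchange}. Since $B-i+j\subseteq A$ and $B'+i-j\subseteq A'$, the inequality in the lemma forces $B-i+j\in\M(A)$ and $B'+i-j\in\M(A')$. The first gives $i\succ j$ and the second gives $j\succ i$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:bound}
Let $C$ be admissible and $X$ an antichain. Suppose that, for each $h\in X$, the pool $A$ contains $\kappa_h$ applicants whose only type in $X$ is $h$. Then $|C(A)\setminus A_X|\le q-\kappa(X)$.
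\end{lemma}

\begin{proof}
Let $A^\circ$ consist of these $\kappa(X)$ applicants together with $A\setminus A_X$. The guarantees force $C(A^\circ)$ to contain all $\kappa(X)$ of them. By substitutability, $C(A^\circ)$ also contains $C(A)\setminus A_X$. The claim follows from $|C(A^\circ)|\le q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) A thick pool satisfies the hypothesis of Lemma~\ref{lem:bound} for every antichain $X$. In particular $|A_X|\ge\kappa(X)$, so $n(A)=\kappa(H)$ by Lemma~\ref{lem:level}(c). If $|A|\le q$, then $\M(A)=\{A\}$ and we are done.

Suppose $|A|>q$. Enlarge $C(A)$ to a set $D$ of size $q$ by adding hypothetical applicants who have every type. For each nonempty antichain $X$, Lemma~\ref{lem:bound} gives
\[
|D_X|=q-|C(A)\setminus A_X|\ \ge\ \kappa(X).
\]
So $n(D)=\kappa(H)$ by Lemma~\ref{lem:level}(c).

Apply Lemma~\ref{lem:exchange} to $D$, $C^*(A)$ and a hypothetical member of $D$. Both sets have the largest possible value $\kappa(H)$. Hence that member can be replaced by a member of $C^*(A)\setminus D$ without lowering $n(D)$. Doing this for each hypothetical member in turn produces a set in $\M(A)$ that contains $C(A)$. By Proposition~\ref{prop:defined}, $C^*(A)\succeq_M C(A)$.

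\medskip
(ii) Call a type $h$ \emph{scarce} in a pool if the pool has fewer than $\kappa_h$ pure $h$-applicants. Start from $A$, on which the two rules differ. As long as possible, add a pure applicant of a currently scarce type, ranked below the whole current pool, in such a way that the two rules still differ. Each addition lowers the shortage by one. So the process stops after at most $\operatorname{sh}(A)$ steps, at a pool $A'$ with $C(A')\ne C^*(A')$ and with
\begin{equation}\label{eq:agree}
C(A'+z)=C^*(A'+z)
\end{equation}
for every pure applicant $z$ of a scarce type who ranks below $A'$.

Write $B=C^*(A')$ and $B'=C(A')$. It suffices to prove that $B\succeq_M B'$. The domination is then strict, because $B\ne B'$. Also $A'\ne A$, because $C^*(A)\not\succeq_M C(A)$, so the shortage has fallen.

If $|A'|\le q$, then $B=A'\supseteq B'$. If no type is scarce, then $A'$ is thick and part (i) applies. So assume that $|B|=q$ and that some type is scarce. Let $R=B\cap B'$, which has at most $q-1$ members. Define $m$ from $R$ as in Lemma~\ref{lem:level}, and put $\mu=n(B)-n(R)$.

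\smallskip
\textbf{Claim.} $|R|=q-1$, and $m(h)>\mu$ for every scarce type $h$.

\smallskip
Let $h$ be scarce. By richness there is a pure $h$-applicant $z$ below $A'$. The common choice in \eqref{eq:agree} has $q$ members. Both rules are substitutable, so its members other than $z$ lie in $B\cap B'=R$. Hence $|R|=q-1$ and $C^*(A'+z)=R+z$. Write $B=R+i$. Since $i\succ z$, we have $B\succ_M R+z$, so $B$ cannot belong to $\M(A'+z)$. Therefore $n(R+z)>n(B)$, which proves the claim.

\smallskip
If $B'=R$, then $B\succeq_M B'$. Otherwise $B'=R+j$ for some $j$. If $n(B')=n(B)$, then $B'\in\M(A')$, and again $B\succeq_M B'$. It remains to rule out $n(B')<n(B)$. In that case
\[
0\ \le\ n(R+j)-n(R)\ <\ \mu\ =\ n(R+i)-n(R).
\]
By Lemma~\ref{lem:level}(a), $\mu$ is a positive value of $m$, and $m(h)<\mu$ for all $h\in\rho(j)$. Lemma~\ref{lem:level}(b) gives an antichain $X$ on which $m$ equals $\mu$, with $|R_X|<\kappa(X)$. Applicant $j$ has no type in $X$, so
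\[
|B'\setminus A'_X|=q-|R_X|>q-\kappa(X).
\]
By the claim, no type in $X$ is scarce. A pure $h$-applicant with $h\in X$ has no other type in $X$. So Lemma~\ref{lem:bound} applies to $A'$ and $X$, and it contradicts the last inequality.

\medskip
(iii) By part (ii), $C^*$ is lexicographically merit-optimal. Suppose a different rule is too. Among the pools on which the two differ, take one with the least shortage. The rules agree on all pools with smaller shortage, so on this pool each choice weakly merit-dominates the other. The choices are then equal, a contradiction.

Finally, suppose an admissible $C$ merit-dominates $C^*$. At a pool $A$ where they differ, $C^*(A)\not\succeq_M C(A)$. Part (ii) gives a pool $A'$ with $C^*(A')\succ_M C(A')$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:da}]
We use the following result of \citet{HM05} and \citet{AS13}. Suppose every school's rule is substitutable and the size of its choice is nondecreasing in the pool. Then deferred acceptance is strategy-proof for applicants, and each school ends with its choice from all who proposed to it. The hypotheses hold by Proposition~\ref{prop:properties}.

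Let $Y$ be the outcome and $Y_{s,v}$ the set of applicants at $(s,v)$. The set $D_{s,v}$ of those who proposed to $(s,v)$ consists of the applicants who weakly prefer it to their assignment. Since $Y_{s,v}$ is the chain choice from $D_{s,v}$, the guarantees and the absence of justified envy follow from Proposition~\ref{prop:properties}. Nobody proposes to an unacceptable pair.

Let $Z$ be a possibly empty set of contracts, each preferred by its applicant to her assignment. Run the aggregate rule of $s$ on $Y\cup Z$. Suppose the categories before $v$ have chosen exactly their applicants in $Y$. Then $v$ faces a pool that contains $Y_{s,v}$ and is contained in $D_{s,v}$, so by IRC it chooses $Y_{s,v}$. By induction, $s$ chooses exactly its contracts in $Y$. Hence $Y$ is stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
Since $C$ is not substitutable, there are a pool $A$ and distinct $i,j\notin A$ with $j\notin C(A+j)$ and $j\in C(A+i+j)$. Take an applicant $\ell$ with type $h$ who ranks below $A+i+j$, and an applicant $u$ without type $h$ who ranks above it.

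Institution $s$ uses $C$. Institutions $s_1$ and $s_3$ choose by merit, and $s_2$ reserves its position for $h$. Members of $A$ accept only $s$. The others rank their acceptable institutions as follows:
\[
j:\ s,\,s_1\qquad\quad \ell:\ s_1,\,s_2\qquad\quad u:\ s_2,\,s_3\qquad\quad i:\ s_3,\,s.
\]

Suppose a stable matching exists. Consider an institution with rule $C'$ that holds the set $Y'$, and let $D\supseteq Y'$ be the set of applicants who weakly prefer it to their assignment. By IRC, $C'(Y'\cup C'(D))=C'(D)$. So $C'(D)\setminus Y'$ would block if it were nonempty. It is therefore empty, and IRC gives $Y'=C'(Y')=C'(D)$. We apply this to each institution in turn.

\emph{Case 1: $j$ is at $s$.} Only $\ell$ wants $s_1$, so she gets it. Then only $u$ wants $s_2$, and then only $i$ wants $s_3$. So $s$ holds $C(A+j)$, which excludes $j$.

\emph{Case 2: $j$ is not at $s$.} Institution $s_1$ takes $j$ over $\ell$. Then $s_2$ takes $\ell$ over $u$, and then $s_3$ takes $u$ over $i$. So $s$ holds $C(A+i+j)$, which includes $j$.

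Both cases are contradictory.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
(i) Their assumption bounds the sum of the quotas of the maximal types by $q$. It also bounds the sum of the quotas of the maximal proper subtypes of each $h$ by $\kappa_h$. This implies Assumption~\ref{ass:feasible}. Each $\rho(i)$ is a chain, so $n(B)=\sum_h\min\{\kappa_h,|B_h|\}$. Thus $\M(A)$ consists of the subsets of size $\min\{q,|A|\}$ that meet the one-to-all guarantees. By \citet[Theorem 1]{AT26}, the hierarchical choice rule selects the merit-dominant such subset.

(ii) Chains have at most one element, so $n(B)$ is the size of a largest matching of $B$ to reserved positions. The meritorious horizontal choice rule selects the merit-dominant subset of size $\min\{q,|A|\}$ among those with $n(B)=n(A)$ \citep[Proposition 2]{SY22}.

(iii) A one-to-one feasible $B$ satisfies $n(B)\ge\sum_h\min\{\kappa_h,|A_h|\}\ge n(A)$, so it lies in $\M(A)$.

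(iv) Here $\sum_{h\le g}\delta_h=\kappa_g$ for every $g$. In particular the net quotas sum to at most $q$. We show that $n(B)=\kappa(H)$ if and only if $B$ can fill all the net quotas one-to-one.

If $B$ can fill them, count an applicant who fills a position for $h$ toward the chain $\{g:g\ge h\}$. This meets every quota exactly. Conversely, let $n(B)=\kappa(H)$. For $J\subseteq H$, let $X$ be the set of maximal elements of $J$. By Lemma~\ref{lem:level}(c),
\[
\sum_{h\in J}\delta_h\ \le\ \kappa(X)\ \le\ |B_X|\ =\ |B_J|.
\]
Hall's theorem gives the required matching. On a thick pool $n(A)=\kappa(H)$, so both rules select the merit-dominant member of the same family.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onetoone}]
By Theorem~\ref{thm:main}(i), an acceptant admissible rule selects from a thick pool a set $B$ with $n(B)=\kappa(H)$. Chains have at most one element, so $B$ is one-to-one feasible. The second claim follows from Theorem~\ref{thm:main}(iii) and Proposition~\ref{prop:compare}(ii).
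\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
(i) Call a word full if each letter occurs at least $q$ times. Let $x^\omega$ be the composition selected from a full word $\omega$, so that $x^\omega(T)=q$. We use two facts.
\begin{enumerate}
\item[(F1)] Inserting a letter $\tau$ raises $x_\tau$ by at most one and raises no other coordinate. This follows from substitutability.
\item[(F2)] Deleting occurrences of a letter after its $q$-th occurrence leaves $x$ unchanged. These applicants are rejected because the rule is rank-based, and IRC applies.
\end{enumerate}
Let $f(S)$ be the maximum of $x^\omega(S)$ over full words. Then $f$ is integer-valued and nondecreasing, with $f(\emptyset)=0$ and $f(T)=q$. Call a full word \emph{$S$-first} if each letter of $S$ occurs at least $q$ times before any letter outside $S$ occurs.

\smallskip
\emph{Step 1: if $\omega$ is $S$-first, then $x^\omega(S)=f(S)$.} By (F2) we may assume $\omega=\alpha\beta$, where $\alpha$ consists of $q$ copies of each letter in $S$ and $\beta$ of $q$ copies of each other letter. Let $\gamma$ be a full word that attains $f(S)$, and let $\gamma'$ be $\gamma$ with the letters of $S$ deleted. Then
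\[
x^{\alpha\beta}(S)\ \ge\ x^{\alpha\gamma'\beta}(S)\ =\ x^{\alpha\gamma'}(S)\ =\ x^{\alpha\gamma}(S)\ \ge\ x^{\gamma}(S)\ =\ f(S).
\]
The first inequality holds by (F1), since $\gamma'$ has no letter in $S$. The next two equalities are (F2). For the last inequality, inserting $\alpha$ raises no coordinate outside $S$, and the total remains $q$.

\smallskip
\emph{Step 2: $f$ is submodular.} Given $S$ and $S'$, take a word $\omega$ that is both $(S\cap S')$-first and $(S\cup S')$-first. By Step 1,
\[
f(S\cap S')+f(S\cup S')=x^\omega(S)+x^\omega(S')\le f(S)+f(S').
\]
So $f$ defines a base set $\B$, which contains the range.

\smallskip
\emph{Step 3: every $y\in\B$ is in the range.} Start from any full word. While the selected composition $x$ differs from $y$, choose $\tau$ with $x_\tau<y_\tau$ and put a new $\tau$ at the front. By (F1), once $\tau$ has been inserted, the inequality $x_\tau\le y_\tau$ holds from then on.

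Suppose the process never stops, and let $S$ be the set of letters inserted infinitely often. From some step on, only letters of $S$ are inserted, and from some later step on the word is $S$-first. At such a step $x_\tau\le y_\tau$ for all $\tau\in S$, strictly so for the letter inserted next. Hence $f(S)=x(S)<y(S)\le f(S)$, a contradiction.

\medskip
(ii) The sets whose composition is at most some member of $\B$ are the independent sets of a matroid of rank $q$ \citep[Chapter 44]{Schrijver03}. Let $r$ be its rank function. The first stage of $G^{\B}$ passes over an applicant exactly when she is spanned by the higher-ranked members of the pool. When the pool $A$ shrinks, the set of applicants passed over therefore shrinks, and the number $q-r(A)$ of positions left for them does not fall. So $G^{\B}$ is substitutable. It is acceptant and rank-based by construction.

A full pool has rank $q$, and its bases are its subsets with composition in $\B$. The greedy basis of a matroid weakly merit-dominates every basis \citep{Gale68}. Each $y\in\B$ is selected from a full pool whose $q$ best members have composition $y$. So the range is $\B$.

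\medskip
(iii) Let $C$ be undominated. By (i), its range lies in a maximal base set $\B\subseteq\mathcal P$. By (ii), $G^{\B}$ weakly merit-dominates $C$ on full pools, so the two agree there.

Conversely, let $\B$ be maximal. Let $C$ be regular, have range in $\mathcal P$, and weakly merit-dominate $G^{\B}$ on full pools. From a full pool whose $q$ best members have composition $y\in\B$, the rule $C$ must select those members. So the range of $C$ contains $\B$. By (i) and maximality it equals $\B$. By (ii), $C$ agrees with $G^{\B}$ on full pools.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hidden}]
With $f$ as above, $p(S)=q-f(T\setminus S)$ is the minimum of $x(S)$ over the range, and $p$ is supermodular. Let $S_h$ and $S_g$ be the sets of profiles that contain $h$ and $g$. Then
\[
p(S_h\cap S_g)\ \ge\ p(S_h)+p(S_g)-p(S_h\cup S_g)\ \ge\ k.\qedhere
\]
\end{proof}

\section*{APPENDIX B}

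We represent chain counts as flows. The network has a node for each applicant under consideration, two nodes $h^-$ and $h^+$ for each type, and a sink $t$. Its \textbf{free arcs} have infinite capacity and gain $0$. They are
\[
i\to t,\qquad i\to h^-\ \ (h\in\rho(i)),\qquad h^-\to h^+,\qquad h^+\to g^-\ \ (h<g),\qquad h^+\to t.
\]
Each type $h$ also has a \textbf{counting arc} $h^-\to h^+$, parallel to the free one, with capacity $\kappa_h$ and gain $1$. The network is acyclic.

A \emph{$B$-flow} is an integer flow within the capacities in which each member of $B$ emits one unit, other applicants emit nothing, and flow is conserved at the type nodes. A chain count gives a $B$-flow: route the unit of $i$ through the counting arcs of $\sigma(i)$ in increasing order. Conversely, a $B$-flow splits into one path for each $i\in B$. The counting arcs on that path form a chain, which lies in $\rho(i)$ because $\rho(i)$ is upward closed. So $n(B)$ is the largest gain of a $B$-flow.

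To compute $C^*(A)$, add a source that emits $\min\{q,|A|\}$ units. Join it to the $k$-th best applicant by an arc of capacity one and gain $-k/(|A|+1)^2$. These terms total less than one in absolute value. An optimal integer flow therefore uses the member of $\M(A)$ with the least sum of ranks, which is $C^*(A)$.

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $\varphi$ and $\varphi'$ be optimal flows for $B$ and $B'$. Form a directed multigraph with $\varphi(e)-\varphi'(e)$ copies of each arc $e$ for which this number is positive, and $\varphi'(e)-\varphi(e)$ reversed copies of each other arc. Out-degree minus in-degree equals $1$ on $B\setminus B'$ and $-1$ on $B'\setminus B$. It is $0$ at all other nodes, including $t$, because $|B|=|B'|$. So there is a simple directed path from $i$ to some $j\in B'\setminus B$.

Let $\pi$ equal $1$ on the arcs this path uses forward, $-1$ on those it uses in reverse, and $0$ elsewhere. On each arc, $\varphi-\pi$ and $\varphi'+\pi$ lie between $\varphi$ and $\varphi'$. They are therefore a $(B-i+j)$-flow and a $(B'+i-j)$-flow. Their gains sum to $n(B)+n(B')$.
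\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Call an applicant \emph{active} if her unit does not go directly to $t$. Take an optimal $A$-flow with as few active applicants as possible. The set $B$ of active applicants satisfies $n(B)=n(A)$.

Consider the part of the network formed by the type nodes and $t$. Let $Z$ be the set of its nodes that can be reached from $t$ by moving forward along free arcs and backward along free arcs that carry flow. Suppose an active applicant $i$ sends her unit to a node $v\in Z$. Push one unit from $i$ to $t$, then along a simple path of this kind to $v$, and then back to $i$. The gain is unchanged, $i$ becomes inactive, and no other applicant becomes active. This contradicts minimality.

So each active unit starts at a type node outside $Z$ and must enter $Z$ on its way to $t$. By the definition of $Z$, it cannot enter along a free arc. It therefore uses the counting arc of a type in
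\[
X=\{h:\ h^-\notin Z,\ h^+\in Z\}.
\]
If $h\in X$ and $h<g$, then $g^-\in Z$, so $g\notin X$. Thus $X$ is an antichain, and $|B|\le\kappa(X)\le q$ by Assumption~\ref{ass:feasible}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
(a) A nonempty chain in $\rho(j)$ with least element $h$ is also available to a pure $h$-applicant. Conversely, if $h\in\rho(j)$, every chain available to a pure $h$-applicant is available to $j$. The formula follows.

\medskip
(b) Let $\varphi$ be an optimal $R$-flow in the network whose applicant nodes are $R$. Its \emph{residual graph} contains each arc that is below capacity, with its gain. It also contains the reverse of each arc that carries flow, with the opposite gain. By optimality, no residual cycle has positive gain.

Every node reaches $t$ along free arcs. Let $d(v)$ be the largest gain of a residual path from $v$ to $t$. Then $d$ is integer-valued and nonnegative, $d(t)=0$, and
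\begin{equation}\label{eq:potential}
d(u)\ \ge\ c+d(v)\qquad\text{for every residual arc $u\to v$ with gain $c$.}
\end{equation}
In particular, $d(u)\ge d(v)$ on every free arc $u\to v$, with equality if the arc carries flow.

We first check that $m(h)=d(h^-)$. Add the node $z_h$. Pushing one unit along a simple residual path from $z_h$ to $t$ gives an $(R+z_h)$-flow. Conversely, the difference between any $(R+z_h)$-flow and $\varphi$ splits into one such path and residual cycles, and the cycles have nonpositive gain. So $m(h)$ is the largest of $0$ and the numbers $d(g^-)$ with $g\ge h$. Since $d$ does not increase along free arcs, this is $d(h^-)$.

Now define
\[
S=\{v:\ d(v)\ge\mu\},\qquad X=\{h:\ h^-\in S,\ h^+\notin S\}.
\]
The set $S$ is nonempty and does not contain $t$.

\emph{$X$ is an antichain.} If $h\in X$ and $h<g$, then $d(g^-)\le d(h^+)<\mu$, so $g\notin X$.

\emph{$m$ equals $\mu$ on $X$.} We claim that $d(h^-)\le d(h^+)+1$ for every $h$. If one of the two arcs $h^-\to h^+$ carries flow, apply \eqref{eq:potential} to its reverse. If neither does, then no flow enters $h^-$. In that case every residual arc out of $h^-$ leads to $h^+$ and has gain at most $1$. This proves the claim. For $h\in X$ it gives $\mu\le d(h^-)\le d(h^+)+1\le\mu$.

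\emph{$|R_X|<\kappa(X)$.} No free arc enters $S$. No counting arc enters $S$ either, since each is parallel to a free arc. No free arc that carries flow leaves $S$. By conservation, $|R\cap S|$ therefore equals the total flow on the counting arcs of the types in $X$.

Take a residual path of largest gain from a node of $S$ to $t$. Each of its arcs satisfies \eqref{eq:potential} with equality. An arc on which it leaves $S$ thus has positive gain. That arc must be the counting arc of a type in $X$, and it is below capacity. Hence $|R\cap S|<\kappa(X)$.

Finally, each member of $R_X$ has a free arc to some $h^-\in S$, and so lies in $S$. Thus $|R_X|\le|R\cap S|<\kappa(X)$.

\medskip
(c) A chain meets an antichain at most once. So a chain count that meets every quota uses at least $\kappa(X)$ members of $R_X$. Conversely, suppose $n(R)<\kappa(H)$. An optimal chain count leaves the quota of some type $h$ unmet, so $m(h)\ge1$. Part (b) gives an antichain $X$ with $|R_X|<\kappa(X)$.
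\end{proof}

\end{document}
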